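# Delayed Relaunch of Pareto Stragglers: A Short Proof by Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Aktaş, Peng and Soljanin analyzed a job of $k$ parallel tasks in which every task unfinished at a fixed time $\Delta$ is instantly relaunched, once. Execution times are iid Pareto with minimum $\lambda$ and tail index $\alpha>1$. We give a short proof of their formulas for the latency distribution, expected latency and expected cost. The proof uses a canceled task's own execution time, rescaled, as that of its replacement. Latency then becomes an increasing function of the latency without relaunch, and one Beta integral gives both expectations. The argument covers all $k\ge1$ and $\Delta\ge0$, and corrects three errors in the printed statement. In the same model, we show that every $\Delta>\alpha\lambda$ lowers both expected latency and expected cost. We also derive exact expressions for relaunch combined with replication or coding.

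## 1. Introduction and Model

**Motivation:** A parallel job waits for its slowest task, so rare slow executions can dominate its running time [6]. One remedy is to cancel slow tasks and start them again. Wang, Joshi and Wornell [11] analyzed this for large jobs, with cancellation triggered when a given fraction of the tasks has finished. Aktaş, Peng and Soljanin [1] used a fixed timer and treated every job size. Their main result on relaunch, Thm. 3 of [1], gives latency and cost under Pareto execution times, and their Thm. 4 adds redundancy. Aktaş and Soljanin developed the analysis further in [2, 3]. Restarting a single task on a timer is studied in [5, 7], among others.

The derivation sketched in [1] conditions on the binomial number of tasks that finish by the timer. One must then compute a conditional expected maximum for each value of that number, average the results, and identify the sum with an incomplete Beta function. The journal version [2] also describes its derivations as based on total probability and order statistics, and places the longer ones in a supplement.

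We replace this computation by a coupling. Its ingredients are classical: scale invariance of the Pareto law, and the representation of a random variable as an increasing function of another (quantile coupling, see [4]). For coding we also use the factorization of order statistics due to Malmquist [8] and Rényi [9]. All three are verified below where needed. Our contribution is their application to relaunch, which we have not seen in earlier work.

**System Model:** We use the model of [1]. A job starts $k\ge1$ tasks at time $0$. Every launched copy has an independent $\mathit{Pareto}(\lambda,\alpha)$ execution time, with $\lambda>0$, $\alpha>1$ and distribution function
$$F(t)=\begin{cases}0 & t\le\lambda,\\ 1-(\lambda/t)^\alpha & t>\lambda.\end{cases}$$
The *stragglers* are the tasks unfinished at a fixed time $\Delta\ge0$. They are canceled at that time and replaced without delay or overhead. There are three variants.

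- *No redundancy:* each straggler gets one fresh copy.
- *Replication:* each straggler gets $c+1$ fresh copies and is done when the first of them finishes.
- *Coding:* each straggler gets one fresh copy. If there is any straggler, $n-k$ parity tasks also start. The job ends after $k$ completions in total.

Latency $T$ is the completion time of the job. Cost is the total running time of all copies. It is denoted by $C$ if the copies running after $\Delta$ are left to finish, and by $C^c$ if they are canceled once they are no longer needed. As in the formulas of [1], a replica is no longer needed when its own task is done.

**Summary of Observations:** Without redundancy, relaunch acts on all task times through one increasing map, and therefore acts on their maximum through the same map. This proves Thm. 3 of [1] with no binomial sum, no integration of the tail probability, and no separate treatment of small $\Delta$. The printed theorem has two errors in the tail formula and one in a cost formula. We prove the corrected statement over the whole parameter range and show why each correction is necessary.

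The same scaling handles Thm. 4 of [1]. Three of its expressions turn out to be approximations, and we give their exact forms. All such comparisons refer to the 2017 text. We have not checked the supplement of [2], and we claim no priority for the corrections.

**Notation:** The initial execution times are $X_1,\dots,X_k$, their maximum is $M$, and $X$ is a generic execution time. Put
$$b=\max\{\Delta,\lambda\},\qquad p=\Pr\{X>\Delta\}=(\lambda/b)^\alpha,\qquad q=1-p,\qquad \mu=\frac{\alpha\lambda}{\alpha-1}.$$
We write $E[Z;A]$ for $E[Z\mathbf 1_A]$. The incomplete Beta function is $B(z;r,s)=\int_0^z u^{r-1}(1-u)^{s-1}du$, with $B(r,s)=B(1;r,s)$ and $I(z;r,s)=B(z;r,s)/B(r,s)$. For real $r\ge0$, let
$$g(r,\alpha)=\lambda\,\frac{\Gamma(r+1)\,\Gamma(1-1/\alpha)}{\Gamma(r+1-1/\alpha)}.$$
Thus $g(0,\alpha)=\lambda$, $g(1,\alpha)=\mu$, and $g(k,\alpha)=\lambda kB(1-1/\alpha,k)$.

## 2. Latency and Cost Analysis

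The main proof needs only two facts about execution without relaunch.

**Scaling:** For $x\ge\lambda$, we have $\Pr\{X>bx/\lambda\}=p\,(\lambda/x)^\alpha$ and $bx/\lambda\ge\Delta$. Hence,
$$\text{given } X>\Delta,\qquad \lambda X/b\sim \mathit{Pareto}(\lambda,\alpha).\tag{1}$$

**The slowest task:** Since $\Pr\{M\le t\}=F(t)^k$, the variable $U=(\lambda/M)^\alpha$ has density $k(1-u)^{k-1}$ on $(0,1)$. Up to a null set, $M>\Delta$ is the event $U<p$. Therefore
$$E[M;M>\Delta]=\lambda k\int_0^p u^{-1/\alpha}(1-u)^{k-1}du=g(k,\alpha)\,I(p;1-1/\alpha,k).\tag{2}$$
Taking $\Delta=0$ shows that, without relaunch, the expected latency is $E[M]=g(k,\alpha)$ and the expected cost is $kE[X]=k\mu$.

## 3. Straggler Relaunch

The system learns nothing about a straggler's execution time except that it exceeds $\Delta$. By (1), the unobserved value can supply the execution time of the replacement without changing the law of anything observed.

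**No redundancy with relaunch:** Thm. 1 is Thm. 3 of [1] in corrected form.

**Theorem 1.** *Let execution times be iid $\mathit{Pareto}(\lambda,\alpha)$ with $\alpha>1$, and let $k\ge1$ and $\Delta\ge0$. Under relaunch with no redundancy,*
$$\Pr\{T>t\}=\begin{cases}1-F(t)^k & t\le\Delta,\\ 1-\bigl(q+pF(t-\Delta)\bigr)^k & t>\Delta,\end{cases}\tag{3}$$
$$E[T]=\Delta(1-q^k)+g(k,\alpha)\Bigl[1-\Bigl(1-\frac\lambda b\Bigr)I(p;1-1/\alpha,k)\Bigr],\tag{4}$$
$$E[C]=E[C^c]=k\Bigl[\mu+p\Delta-\frac{\alpha}{\alpha-1}\,p\,(b-\lambda)\Bigr].\tag{5}$$

*Proof.* Define the increasing function
$$\varphi(x)=\begin{cases}x & x\le\Delta,\\ \Delta+\lambda x/b & x>\Delta.\end{cases}$$
By (1), $\varphi(X)$ has the law of a task's completion time. Tasks are independent, so we may take their completion times to be $\varphi(X_1),\dots,\varphi(X_k)$.

Each task has exactly one running copy until it completes. Hence $C=C^c=\sum_i\varphi(X_i)$. Because $\varphi$ is increasing,
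$$T=\varphi(M)=M+\Bigl[\Delta-\Bigl(1-\frac\lambda b\Bigr)M\Bigr]\mathbf 1(M>\Delta).\tag{6}$$

Taking expectations in (6) and using (2) gives (4). The expected cost is $k$ times the one-task case of (4), which is (5) because $I(p;1-1/\alpha,1)=p^{1-1/\alpha}=pb/\lambda$. Finally, one task completes by time $t$ with probability $F(t)$ if $t\le\Delta$, and with probability $q+pF(t-\Delta)$ otherwise. Taking $k$th powers gives (3). $\square$

We now match these expressions with those of [1]. For $\Delta\le\lambda$ we have $b=\lambda$ and $p=1$, so $E[T]=\Delta+g(k,\alpha)$ and $E[C]=k\Delta+k\mu$. For $\Delta>\lambda$ we have $b=\Delta$. Then (4) is the printed latency, and (5) rearranges to
$$\frac{\alpha}{\alpha-1}\,k\lambda(2-q)-\frac{k\Delta(1-q)}{\alpha-1},$$
which equals both printed costs. In the three-term form used in [1], the tail (3) reads
$$\Pr\{T>t\}=1-F(t)^k+\Bigl\{q+p\,\mathbf 1(t>b)\bigl[1-(b/t)^\alpha\bigr]\Bigr\}^k-\bigl\{q+pF(t-\Delta)\bigr\}^k.$$
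Indeed, the first brace equals $F(\max\{t,\Delta\})$. Its power cancels the last term when $t\le\Delta$, and cancels $F(t)^k$ when $t>\Delta$.

The printed statement differs in three places, and cannot hold in any of them.

1. The last term of the tail is printed with a plus sign. That expression tends to $2$ as $t\to\infty$.
2. The first brace is printed with $\Delta$ in place of $b$. Even with the sign repaired, that expression exceeds $1$ for $\Delta<t<\lambda$.
3. For $\Delta\le\lambda$, the printed $E[C^c]$ has an extra term $-g(k,\alpha)/(\alpha-1)$. This makes the cost negative when $k=1$, $\Delta=0$ and $\alpha<2$.

Corollary 2 of [1] uses large-$k$ approximations to conclude that relaunch can help when $\alpha<\ln(k+1)/\ln4$. Identity (6) shows that no upper bound on $\alpha$ is needed, although the gain may be small.

**Corollary 1.** *In the setting of Thm. 1, every $\Delta>\alpha\lambda$ gives strictly smaller expected latency and expected cost than no relaunch. More precisely, for $\Delta>\lambda$,*
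$$E[T]-g(k,\alpha)\le(1-q^k)\,\frac{\alpha\lambda-\Delta}{\alpha-1},\qquad E[C]-k\mu=kp\,\frac{\alpha\lambda-\Delta}{\alpha-1}.$$
*For every $k$, the expected cost is minimized exactly at $\Delta=\alpha^2\lambda/(\alpha-1)$.*

*Proof.* Let $\Delta>\lambda$. On $\{M>\Delta\}$, bound $M$ below by the initial execution time of the straggler with the smallest index. By (1), that time has conditional mean $\alpha\Delta/(\alpha-1)$. Thus
$$E[M;M>\Delta]\ge(1-q^k)\,\frac{\alpha\Delta}{\alpha-1},$$
and (6) gives the inequality. The cost identity is (5) with $b=\Delta$.

The derivative of $\Delta^{-\alpha}(\alpha\lambda-\Delta)$ has the sign of $(\alpha-1)\Delta-\alpha^2\lambda$, which locates the minimum over $\Delta>\lambda$. That minimum is below $k\mu$, while every $\Delta\le\lambda$ gives expected cost at least $k\mu$. $\square$

**Redundancy with relaunch:** The three variants coincide until time $\Delta$. By (2), the expected latency and cost accumulated up to that time are
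$$L=E[\min\{M,\Delta\}]=\Delta(1-q^k)+\lambda kB(q;k,1-1/\alpha),$$
$$K=kE[\min\{X,\Delta\}]=k\Bigl[\mu+p\Delta-\frac{\alpha}{\alpha-1}\,pb\Bigr].$$
It remains to add the contributions after $\Delta$. Replication needs only a change in $\varphi$. For coding we do condition on the number of stragglers, and scaling then yields latency and cost together.

**Theorem 2.** *Let execution times be iid $\mathit{Pareto}(\lambda,\alpha)$ with $\alpha>1$, and let $k\ge1$ and $\Delta\ge0$. Under relaunch with replication, with $c\ge0$ and $\tilde\alpha=(c+1)\alpha$,*
$$E[T]=L+p^{1/\tilde\alpha}\,g(k,\tilde\alpha)\,I(p;1-1/\tilde\alpha,k),$$
$$E[C]=K+kp(c+1)\mu,\qquad E[C^c]=K+kp(c+1)\frac{\tilde\alpha\lambda}{\tilde\alpha-1}.$$
*Under relaunch with coding, with $m=n-k\ge0$,*
$$E[T]=L+\lambda(h-q^k),$$
$$E[C]=K+\mu\bigl[kp+m(1-q^k)\bigr],\qquad E[C^c]=E[C]-\frac{m\lambda}{\alpha-1}(h-q^k),$$
*where*
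$$h=\frac{E[g(m+J,\alpha)]}{g(m,\alpha)},\qquad J\sim \mathit{Binomial}(k,p).$$

*Proof.* Let $J$ be the number of stragglers.

Consider replication. The fastest of $c+1$ fresh copies is $\mathit{Pareto}(\lambda,\tilde\alpha)$. By (1), so is $\lambda(X/b)^{1/(c+1)}$ given $X>\Delta$. We may therefore replace the upper branch of $\varphi$ by $\Delta+\lambda(x/b)^{1/(c+1)}$. The function is still increasing, so $T=\varphi(M)$ and
$$(T-\Delta)^+=\lambda(U/p)^{-1/\tilde\alpha}\,\mathbf 1(U<p).$$
Its mean is $p^{1/\tilde\alpha}$ times the expression in (2), with $\tilde\alpha$ in the exponent and $p$ unchanged. This gives $E[T]$.

On average, $kp(c+1)$ copies start at time $\Delta$. Each runs for mean time $\mu$ without cancellation, and for mean time $\tilde\alpha\lambda/(\tilde\alpha-1)$ with it. This gives both costs.

Now consider coding. On average, $kp+m(1-q^k)$ copies start at time $\Delta$, which gives $E[C]$. Condition on $J=j\ge1$. Then $Y=T-\Delta$ is the $(m+1)$th largest of $m+j$ fresh execution times.

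Condition further on $Y=y$ and on which $m$ copies are slower. Their times are independent, each distributed as $X$ given $X>y$. By (1) with $y$ in place of $\Delta$, they can be written as $YZ_1/\lambda,\dots,YZ_m/\lambda$, where the $Z_i$ are iid $\mathit{Pareto}(\lambda,\alpha)$ and independent of $Y$. This is the Malmquist–Rényi factorization.

The largest of all $m+j$ times is therefore $(Y/\lambda)\max\{\lambda,Z_1,\dots,Z_m\}$. Taking means gives
$$g(m+j,\alpha)=E[Y\mid J=j]\;g(m,\alpha)/\lambda.$$
Averaging over $j\ge1$ gives $E[(T-\Delta)^+]=\lambda(h-q^k)$, since the omitted case $j=0$ contributes $q^k$ to $h$. This proves the latency formula.

Cancellation saves $Y\sum_{i=1}^m(Z_i/\lambda-1)$ when $J\ge1$, and nothing otherwise. The expected saving is thus $mE[(T-\Delta)^+]/(\alpha-1)$, which gives $E[C^c]$. $\square$

For $\Delta\le\lambda$ we have $L=\Delta$, $K=k\Delta$ and $J=k$, and Thm. 2 reproduces all six corresponding expressions in Thm. 4 of [1]. For $\Delta>\lambda$ it reproduces both replication costs and the coded cost without cancellation. The other three printed expressions are obtained by replacing $J$ with its mean $kp$, and are not exact in general.

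For replication, the printed latency is (4) plus $g(kp,\tilde\alpha)-g(kp,\alpha)$. Take $k=c=\lambda=1$, $\alpha=2$ and $\Delta=\sqrt2$. The printed increment is about $-0.373$, whereas the true increment is $\frac12\bigl(\frac43-2\bigr)=-\frac13$.

For coding, the printed $E[T]$ and $E[C^c]$ use
$$\frac{B(n-kq+1,-1/\alpha)}{B(n-k+1,-1/\alpha)}=\frac{g(m+kp,\alpha)}{g(m,\alpha)}$$
in place of $h$, where $B$ is extended by its Gamma function formula. The computation in (2) applies to the distribution function $F^r$ for every real $r>0$. Hence
$$g(r,\alpha)=\lambda+\int_\lambda^\infty\bigl(1-F(x)^r\bigr)\,dx\qquad(r\ge0),$$
which is strictly concave in $r$. When $\Delta>\lambda$, the variable $J$ is not constant, so Jensen's inequality shows that the printed ratio strictly exceeds $h$. In that range the printed coded latency is too large, and for $n>k$ the printed cost with cancellation is too small.

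## 4. Open Problems

Corollary 1 identifies the delay that minimizes expected cost. We do not have a comparable closed form for the delay that minimizes (4) at general $k$. It would be useful to have explicit error bounds for the approximation $\sqrt{\lambda g(k,\alpha)}$ proposed in [1].

Our proofs also rely on the fact that a Pareto time conditioned to be large is a rescaled Pareto time. For other continuous laws, quantile coupling still expresses latency without redundancy as an increasing function of $M$, but that function need not be piecewise linear. Which models of measured execution times, such as those in the traces of [10], admit equally simple formulas?

## References

[1] M. F. Aktaş, P. Peng and E. Soljanin. Straggler mitigation by delayed relaunch of tasks. *IFIP WG 7.3 Performance* (2017). arXiv:1710.00414.

[2] M. F. Aktaş and E. Soljanin. Straggler mitigation at scale. *IEEE/ACM Transactions on Networking* 27 (2019). arXiv:1906.10664.

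[3] M. F. Aktaş and E. Soljanin. Optimizing redundancy levels in master-worker compute clusters for straggler mitigation. arXiv:1906.05345 (2019).

[4] B. C. Arnold, N. Balakrishnan and H. N. Nagaraja. *A First Course in Order Statistics.* SIAM, 2008.

[5] I. Eliazar and S. Reuveni. Mean-performance of sharp restart I: Statistical roadmap. arXiv:2003.14116 (2020).

[6] J. Dean and L. A. Barroso. The tail at scale. *Communications of the ACM* 56, 2 (2013), 74–80.

[7] J.-H. Lorenz. Runtime distributions and criteria for restarts. arXiv:1709.10405 (2017).

[8] S. Malmquist. On a property of order statistics from a rectangular distribution. *Skandinavisk Aktuarietidskrift* 33 (1950), 214–222.

[9] A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae* 4 (1953), 191–231.

[10] C. Reiss, J. Wilkes and J. L. Hellerstein. Google cluster-usage traces: format + schema. Google Inc., White Paper (2011).

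[11] D. Wang, G. Joshi and G. Wornell. Efficient straggler replication in large-scale parallel computing. arXiv:1503.03128 (2015).
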